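# Entity Matching with Exactly Optimal Monotone Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entity matching is often reduced to the following task. We are given $n$ points in $\mathbb{R}^d$ with hidden binary labels, and must find an accurate monotone classifier while probing few labels. Let $w$ be the dominance width of the points, and $k$ the error of the best monotone classifier. Tao (PODS 2018) obtained expected error $2k$ with $O(w\log(1+n/w))$ probes. Later work lowered the ratio to $1+\epsilon$, and showed that ratio 1 takes $\Omega(n)$ probes in the worst case.

We show that ratio 1 is much cheaper on most parameter ranges. Without knowing $k$, one can find a classifier of error exactly $k$, with any constant success probability, using $O(w\log(1+n/w)+k+w\log^2(1+k))$ expected probes. None of the three terms can be dropped. This is one case of our main theorem, which determines the probing complexity up to a constant factor for all $n$, $w$, $k$, all ratios $1+\epsilon\in[1,2]$, and all failure probabilities $\delta\le 1/3$. We also give an exact algorithm whose cost can remain small when $k=\Theta(n)$.

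**Keywords:** Active Learning, Monotone Classification, Entity Matching

## 1 INTRODUCTION

Suppose that two bibliographic databases are to be merged. For each candidate pair of records, someone must decide whether both describe the same article. A librarian can do so reliably, but has time for only a small share of the pairs.

The usual remedy is to score each pair on $d$ similarity measures, such as those of the titles and the author lists. The pair becomes a point in $\mathbb{R}^d$, whose hidden label says whether it is a match. An algorithm asks the librarian for some labels, and then outputs a rule that decides every pair. The rule should be *monotone*: having accepted one pair, it must accept any pair that scores at least as high on all measures.

Real labels are seldom perfectly monotone, so even the best rule makes mistakes. Existing algorithms for this problem save labels by making additional mistakes. This paper determines how many labels are needed to make no additional mistake, and how that number falls as additional mistakes are allowed.

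### 1.1 Problem Definitions

Let $P$ be a set of $n$ points in $\mathbb{R}^d$, each with a hidden label in $\{0,1\}$. A *probe* reveals one label. The *cost* of an algorithm is the number of distinct points it probes.

A point $p$ *dominates* $p'$ if $p[i]\ge p'[i]$ for all $i$. A *chain* is a set in which every two points are comparable under dominance. The *width* $w$ of $P$ is the largest number of pairwise incomparable points. By Dilworth's theorem [4], $P$ can be partitioned into $w$ chains. We fix such a partition, which requires no probes.

A classifier $F:P\to\{0,1\}$ is *monotone* if $F(p)\ge F(p')$ whenever $p$ dominates $p'$. Any such $F$ extends monotonically to $\mathbb{R}^d$. Write $err(F)$ for the number of points that $F$ mislabels, and $dist(F,G)$ for the number of points on which $F$ and $G$ differ. Fix a monotone classifier $F^*$ of least error. We call $k=err(F^*)$ the *minimum monotone error*, and $exc(F)=err(F)-k$ the *excess* of $F$.

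> **Problem.** Given $\epsilon\in[0,1]$ and $\delta\in(0,1/3]$, return a monotone classifier whose error is at most $(1+\epsilon)k$ with probability at least $1-\delta$.

An *$(\epsilon,\delta)$-algorithm* meets this requirement on every input. It is not told $k$. For $\epsilon=0$, it must find an optimal classifier.

Throughout, $\log$ has base 2 and $1/0=\infty$.

### 1.2 Related Work

**Monotone Classification.** Tao [12] introduced the model. His main theorem gives an algorithm with expected error at most $2k$ and expected cost $O(w\log(1+n/w))$. It also gives a lower bound of $\Omega(w\log\frac{n}{(k+1)w})$ for expected error $O(k)$, when $w\ge2$ and $k$ is at most a small constant times $n/w$.

Tao and Wang [14] and Tao [13] went on to prove three results:

- Error $(1+\epsilon)k$ is achievable with high probability using $O(\frac{w}{\epsilon^2}\log(1+\frac nw)\log n)$ probes.
- Expected error $(1+\epsilon)k$ requires $\Omega(w/\epsilon^2)$ probes.
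- Finding an optimal classifier requires $\Omega(n)$ probes in the worst case, even for $d=1$.

If $k$ is known, the first result with $\epsilon=1/(k+1)$ yields an optimal classifier. The cost is then $w(k+1)^2$ times two logarithms.

**Active Learning.** Most of agnostic active learning concerns additive error [2, 3, 5, 7]. As worked out in [13], the recent bound of Hanneke [5] becomes $\tilde O(w/\epsilon^2+\min\{w^2,nw/(\epsilon k)\})$ in our setting. It needs $k$ to be known, and the output need not be monotone.

Soltani Moakhar et al. [11] obtain relative error for general classes in terms of the disagreement coefficient and the VC dimension. For thresholds on a line ($w=1$), their bound is $O(\log n\,(\log\log n+\log\frac1\delta)+\epsilon^{-2}\log\frac1{\epsilon\delta})$.

Jain and Jamieson [6] and Katz-Samuels et al. [8] study how to identify the best classifier on a finite pool. Their bounds apply to general classes and are expressed through the error gaps between classifiers, rather than through $k$.

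### 1.3 Our Results

Define $\ell=\log(1/\delta)$, $g=\log(2+\min\{k,w,1/\epsilon\})$, and

$$T_1=w\ell\log\Big(1+\frac{n}{w\ell}\Big),\qquad T_2=\min\Big\{k,\frac{w+\ell}{\epsilon^2}\Big\},\qquad T_3=wg\log\Big(1+\min\Big\{k,\,w,\,\frac{n}{wg}\Big\}\Big).$$

**Theorem 1.** *For every $\epsilon\in[0,1]$ and $\delta\in(0,1/3]$:*

- *there is an $(\epsilon,\delta)$-algorithm that, on every input, has expected cost $O(T_1+T_2+T_3)$ and expected error at most $(1+\epsilon+\delta)k$;*
- *for all integers $1\le w\le n$ and $0\le k\le n$, every $(\epsilon,\delta)$-algorithm has expected cost $\Omega(T_1+T_2+T_3)$ on some 2D input with $n$ points, width $w$, and minimum monotone error at most $k$.*

All hidden constants are absolute. The choice $\epsilon=\delta=1/3$ recovers the upper bound of [12]. Our main interest is $\epsilon=0$.

**Corollary 1.** *For constant $\delta$, an optimal monotone classifier can be found with probability $1-\delta$ at expected cost*

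$$O\big(w\log(1+n/w)+k+w\log^2(1+k)\big).$$

*The bound is tight whenever $n\ge w\min\{k,w\}$.*

*Proof.* Let $k'=\min\{k,w\}$. For $\epsilon=0$ we have $T_2=k$ and $T_3=O(w\log^2(1+k'))$, and the latter is tight if $n/w\ge k'$. Replacing $k'$ by $k$ changes the total by only a constant factor, because $w\log^2(k/w)=O(k)$ for $k>w$. □

The following table compares the known ways to reach error exactly $k$.

| Method | Cost | Needs $k$? |
|---|---|---|
| Probe every point | $n$ | no |
| [13] with $\epsilon=1/(k+1)$ | $O(w(k+1)^2\log(1+n/w)\log n)$ | yes |
| Corollary 1 | $O(w\log(1+n/w)+k+w\log^2(1+k))$ | no |

Theorem 1 has several further consequences.

- The one-dimensional $\Omega(n)$ barrier of [13, 14] arises only when $k=\Omega(n)$.
- The natural guess $\Theta(k+w\log(1+n/w))$ for the exact problem is false. For $n=w^2$ and $k=w$, the answer is $\Theta(w\log^2w)$.
- For $\delta=1/\mathrm{poly}(n)$, the cost is $O(w\log(1+\frac nw)\log n+\min\{k,(w+\log n)/\epsilon^2\})$. This turns the product in [13] into a sum, which stops growing once $\epsilon$ is small.
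- Some failure probability is unavoidable, since $T_1=\Theta(n)$ for sufficiently small $\delta$.

**Heavy Noise.** If $k=\Theta(n)$, Corollary 1 saves nothing. However, noise is expensive only if it gives $F^*$ distant competitors. For $\gamma\in(0,1/2]$, define

$$r(\gamma)=\max\{dist(F,F^*) : F\text{ is monotone and } exc(F)\le\gamma\cdot dist(F,F^*)\}.$$

This function is non-decreasing. It never exceeds $4k$, because $dist(F,F^*)\le exc(F)+2k$.

**Theorem 2.** *There is an algorithm that, given only the points and $\delta$, with probability at least $1-\delta$ returns an optimal monotone classifier at cost*

$$O\Big(\inf_{0<\gamma\le1/2}\Big\{r(\gamma)+\frac{w}{\gamma^2}\log^3\frac n\delta\Big\}\Big).$$

**Corollary 2.** *Suppose that the labels come from a monotone classifier, each flipped independently with probability at most $1/2-\gamma$. With probability at least $1-2\delta$, this algorithm finds an optimal classifier for the resulting labels at cost $O(w\gamma^{-2}\log^3(n/\delta))$.*

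We do not claim that the logarithmic factors in Theorem 2 are optimal.

## 2 WARM UP: A PILOT CLASSIFIER

Our main algorithm starts from a constant-factor approximation, the *pilot*, and then repairs it. This section constructs the pilot and sets up the tools for the repair.

For $t\ge1$, let $\varphi(t)=wt\log(1+\frac{n}{wt})$. This function is increasing, satisfies $\varphi(ct)\le c\,\varphi(t)$ for $c\ge1$, and is at least $\min\{n,wt\}$. Note that

$$T_1=\varphi(\ell),\qquad T_3=\min\{\varphi(g),\ wg\log(1+\min\{k,w\})\}.$$

We will also use the following elementary estimate, for $b\in\{2,8\}$ and $m,t\ge1$:

$$\sum_{i\ge0:\ b^i\le m}\min\{b^i,t\}=\Theta\big(t\log(1+m/t)\big).\tag{1}$$

### 2.1 Finding the Pilot

As in [12, 14], we search the chains separately. The search is the familiar one with majority votes. What we need from it is a bound on a high moment of the error. For a random variable $\xi\ge0$, write $\|\xi\|_q=\mathbf E[\xi^q]^{1/q}$.

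**Lemma 1.** *For any integer $q\ge1$, $O(\varphi(q))$ probes suffice to find a monotone classifier $G$ with $\|err(G)\|_q\le243k$.*

*Proof.* Consider a chain $C$ of $m$ points. On $C$, a monotone classifier is a *cut*: it assigns 0 below some position and 1 above. Fix a best cut, and let $k_C$ be its error on $C$. Then $\sum_Ck_C\le k$.

Maintain an interval $I$, initially $C$. While $u=|I|$ exceeds $3q$, do the following. Split $I$ into a bottom part and a top part of $\lfloor u/3\rfloor$ points each, and a middle part. Probe $2q+1$ independent uniform samples from the middle part. If most have label 1, remove the top part from $I$. Otherwise, remove the bottom part.

At the end, probe all of $I$, and choose the best cut inside or at an end of $I$. Each step multiplies $u$ by at most $4/5$, so the cost is $O(q\log(1+m/q))$. By concavity, the total over all chains is $O(\varphi(q))$.

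Let the chosen cut have error $k_C+\xi$. If the fixed best cut remains a candidate to the end, then $\xi=0$. Otherwise, it is lost in a step with some interval length $u$, and $\xi\le u$. In that step, the best cut gives the whole middle part one label, and at least $q+1$ samples have the other label. This has probability at most

$$\binom{2q+1}{q+1}\Big(\frac{3k_C}u\Big)^{q+1}\le\Big(\frac{12k_C}{u}\Big)^{q+1}.$$

The lengths $u$ form a fixed, geometrically decreasing sequence. Therefore

$$\mathbf E[\xi^q]\le\sum_uu^q\min\{1,(12k_C/u)^{q+1}\}\le10\,(12k_C)^q,$$

and $\|\xi\|_q\le120k_C$.

The chosen cuts define a classifier $G_0$, possibly not monotone. Minkowski's inequality gives $\|err(G_0)\|_q\le121k$. Let $G$ be a monotone classifier closest to $G_0$. Since $dist(G,G_0)\le dist(F^*,G_0)\le k+err(G_0)$, we have $err(G)\le k+2\,err(G_0)$. □

### 2.2 Arms, Cells, and Closed Sets

Fix a monotone classifier $G$. It divides each chain into two possibly empty *arms*: the points mapped to 0, in descending order, and the points mapped to 1, in ascending order. Thus each of the $2w$ arms starts at the cut and leads away from it.

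The $i$-th *cell* of an arm ($i\ge0$) consists of positions $2^i,\dots,2^{i+1}-1$. The last cell may be incomplete. We will use two properties:

- The cells meeting the first $b$ positions of an arm have total size at most $2b$.
- Probing up to $t$ points in every cell costs $O(\varphi(t))$, by (1) and concavity.

A *prefix set* is a subset of $P$ that meets every arm in a prefix. The *halo* $H(X)$ of a prefix set $X$ is obtained by doubling the length of each prefix, stopping at the end of the arm.

For $X\subseteq P$, let $G_X^1$ (resp., $G_X^0$) be the classifier that equals 1 (resp., 0) on $X$ and equals $G$ elsewhere. Call $X$ *closed* if both classifiers are monotone. Equivalently, for every $p\in X$:

- if $G(p)=0$, then $X$ contains each $p'$ that dominates $p$ and has $G(p')=0$;
- if $G(p)=1$, then $X$ contains each $p'$ that is dominated by $p$ and has $G(p')=1$.

Closed sets are prefix sets, and unions of closed sets are closed.

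**Proposition 1.** *Let $F$ be monotone. The set $D_F=\{p:F(p)\ne G(p)\}$ is closed. Moreover, for any closed $X$, the classifier that equals $F$ on $X$ and $G$ elsewhere is monotone.*

*Proof.* We have $G^1_{D_F}=\max\{F,G\}$ and $G^0_{D_F}=\min\{F,G\}$. The classifier in the second claim is $\max\{G_X^0,\min\{F,G_X^1\}\}$. Pointwise maxima and minima preserve monotonicity. □

Finally, we need to control sampling errors on all prefix sets at once. The next lemma is a standard martingale estimate, proved in Appendix A.

**Lemma 2.** *Consider $W$ finite sequences of mutually independent random variables. Each variable has mean 0, absolute value at most 1, and variance at most $\lambda$. Let $S_{c,t}$ be the sum of the first $t$ variables of sequence $c$. For $\eta\in(0,1]$, put*

$$\Gamma_c=\max_{t\ge0}\big(|S_{c,t}|-\eta\lambda t\big),\qquad\Gamma=\sum_c\Gamma_c.$$

*Then $\mathbf E[\Gamma]\le2W/\eta$. For any $\beta\in(0,1)$, we have $\Gamma\le\frac2\eta(W\ln3+\ln\frac1\beta)$ with probability at least $1-\beta$.*

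## 3 FROM THE PILOT TO THE OPTIMUM

Sections 3.1–3.3 prove the first bullet of Theorem 1, and Section 3.4 proves the second.

### 3.1 Algorithm

Let $c_0$ be a sufficiently large integer constant. Set $q=\lceil\ell\rceil+c_0$ and $\eta=\epsilon/c_0\le1/20$.

Let $G$ be the pilot, and $Z$ the set of points it mislabels. A probe tells us whether a point is in $Z$. A cell is *dense* if at least $1/16$ of its points are in $Z$, and *sparse* otherwise. By the first property of cells:

$$\text{the sparse cells meeting the first } b \text{ positions of an arm contain at most } b/8 \text{ points of } Z.\tag{2}$$

A *$t$-test* probes $64t$ independent uniform samples from a cell. It *fires* if at least $t$ of the samples are in $Z$.

**Algorithm REPAIR**

1. Compute $G$ by Lemma 1.
2. Run a $q$-test on every cell. Let $K$ be twice the total size of the cells whose tests fire.
3. Let $\hat g=\lceil\log(1+\min\{K,w,1/\eta\})\rceil$. Mark every cell of size at most $K/w$. Run a fresh $(q+\hat g)$-test on every cell of size in $(K/w,K]$, and mark the cell if the test fires. Let $U$ be the union of the marked cells, and $V=K+|U|$.
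4. Set $\lambda=\min\{1,(w+q)/(\eta^2V)\}$. Put each point of $P$ into a set $R$ independently with probability $\lambda$. Set $X=\emptyset$.
5. Repeat:
   - Probe $R\cap(U\cup H(X))$. Let $Y$ be the part of this set that lies in $Z$.
   - Look for a closed $X'\supseteq X$ with $|Y\cap(X'\setminus X)|>\lambda|X'\setminus X|/4$.
   - If there is none, go to Step 6. If $|X'|>17V$, give up and return $G$. Otherwise, set $X=X'$.
6. Among the monotone classifiers that agree with $G$ outside $X$, return one with the fewest errors on $R\cap X$.

On a first reading, it helps to take $\epsilon=0$. Then $\eta=0$, $\lambda=1$, and $R=P$.

Steps 2 and 3 locate the cells where the pilot is often wrong. Probing those cells is not enough. Correcting one of them may force changes on many other chains, and the exact price of those changes depends on labels in sparse cells. Step 5 explores such changes only as far as the known mistakes can pay for them.

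We will show that $G$ can be left untouched outside the final $X$. Confining an optimal solution to a set of size $O(k)$ is in the spirit of the Nemhauser–Trotter kernel for vertex cover [9]. Here the set has to be found while most labels are unseen.

**Remark on CPU Time.** Each optimization over closed sets or monotone classifiers is a maximum-weight closure problem, solvable by a minimum cut [10]. The chain partition comes from bipartite matching. REPAIR thus runs in polynomial time, though not in the near-linear time of the algorithm in [12].

### 3.2 Bounding the Error

#### 3.2.1 Four Likely Events

By a Chernoff bound, a $t$-test on a dense cell fails to fire with probability at most $\exp(-\frac12(\frac34)^2\cdot4t)\le2^{-t}$.

On a cell of size $u$ with $z$ points of $Z$, a $t$-test with $t\ge q$ fires with probability at most

$$\min\Big\{1,\binom{64t}{t}\Big(\frac zu\Big)^t\Big\}\le\Big(\frac{64ez}{u}\Big)^q.$$

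So the variable that equals $u$ if the test fires, and 0 otherwise, has $q$-norm at most $64ez$. Apply Minkowski's inequality in each of Steps 2 and 3, conditioned on the earlier steps. The total size of the cells whose tests fire then has $q$-norm at most $64e|Z|$.

The cells marked without a test have total size at most $3K/w$ per arm, and at most $6K$ in all. Together with Lemma 1, this gives an absolute constant $c_1$, independent of $c_0$, such that

$$\big\||Z|+V\big\|_q\le c_1k.\tag{3}$$

Let $M$ be the total size of the dense cells.

**Lemma 3.** *With probability at least $1-7\cdot2^{-q}$, all of the following hold.*

- *(E1) $|Z|+V\le2c_1k$.*
- *(E2) $M\le K$.*
- *(E3) The unmarked dense cells have total size at most $\eta K$.*
- *(E4) For each $A\in\{Z,\ P\setminus Z,\ Z\cap U\}$ and every prefix set $S$,*

$$\Big|\frac{|R\cap A\cap S|}{\lambda}-|A\cap S|\Big|\le\eta|S|+5\eta V.$$

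*Proof.* By (3) and Markov's inequality for the $q$-th power, (E1) fails with probability at most $2^{-q}$.

The dense cells whose tests do not fire in Step 2 have expected total size at most $2^{-q}M$. Event (E2) fails only if this size exceeds $M/2$, which has probability at most $2\cdot2^{-q}$.

Condition on an outcome of Step 2 that satisfies (E2). No dense cell is larger than $K$, so each is either marked outright or tested in Step 3. At most $\min\{K,w\}$ dense cells are tested, since each has size above $K/w$ and their sizes sum to at most $K$. There are two cases.

- If $\min\{K,w\}\le1/\eta$, then $2^{\hat g}\ge\min\{K,w\}$. By a union bound, all dense cells are marked with probability at least $1-2^{-q}$.
- Otherwise, $2^{-\hat g}\le\eta$. The unmarked dense cells then have expected total size at most $2^{-q}\eta K$, and Markov's inequality applies.

In both cases, (E3) fails with probability at most $2^{-q}$.

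Event (E4) is trivial if $\lambda=1$. Otherwise, condition on Steps 1–3. For each $A$, apply Lemma 2 with $\beta=2^{-q}$ to the variables $\mathbf 1_A(p)(\mathbf 1_R(p)-\lambda)$, listed along the $2w$ arms. It gives $\Gamma\le5(w+q)/\eta=5\eta\lambda V$, which implies the stated inequality. Hence (E4) fails with probability at most $3\cdot2^{-q}$. □

#### 3.2.2 The Pilot Can Be Kept Outside $X$

Assume (E1)–(E4) for the next two lemmas.

**Lemma 4.** *REPAIR does not give up.*

*Proof.* Let $X'$ be any set found in Step 5. Summing the defining inequality over the iterations so far gives $|R\cap Z\cap X'|\ge\lambda|X'|/4$. By (2) and (E2), $|Z\cap X'|\le M+|X'|/8\le V+|X'|/8$. Now (E4) and $\eta\le1/20$ give

$$|X'|\le4\big(V+|X'|/8+\eta|X'|+5\eta V\big)\le5V+0.7|X'|.$$

So $|X'|\le17V$. □

Let $X$ be the final set. Let $F'$ equal $F^*$ on $X$ and $G$ elsewhere. By Proposition 1, $F'$ is monotone.

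**Lemma 5.** $err(F')\le k+8\eta(k+|Z|)+42\eta V$.

*Proof.* Put $D=D_{F^*}$, $E=D\setminus X$, and $\Delta=\eta|D|+5\eta V$. Note that $|D|\le k+|Z|$. The classifiers $F'$ and $F^*$ differ exactly on $E$, where $F'$ follows $G$. Hence

$$err(F')-k=2|Z\cap E|-|E|.\tag{4}$$

We divide $Z\cap E$ into three groups.

*Points in $U\cup H(X)$.* The set $X\cup D$ is closed and the loop has ended, so $|Y\cap E|\le\lambda|E|/4$. The size of this group is

$$|Z\cap D\cap H(X)|-|Z\cap D\cap X|+|Z\cap U\cap D|-|Z\cap U\cap D\cap H(X)|.$$

Intersecting each of the four sets with $R$ turns the expression into $|Y\cap E|$. Each term is covered by (E4), with a prefix set contained in $D$. The group therefore has at most $|E|/4+4\Delta$ points.

*Other points in dense cells.* These cells are unmarked. By (E3), there are at most $\eta V$ such points.

*Other points in sparse cells.* Consider an arm on which $X$ and $D$ occupy the first $a$ and $b$ positions, respectively. If $b\le2a$, the arm's part of $E$ lies in the halo, and the arm contributes nothing. If $b>2a$, then by (2) it contributes at most $b/8\le(b-a)/4$ points. The total is at most $|E|/4$.

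Thus $|Z\cap E|\le|E|/2+4\Delta+\eta V$. Substituting into (4) proves the lemma. □

#### 3.2.3 Completing the Argument

Every candidate $F$ in Step 6 has $D_F\subseteq X$ and satisfies

$$err(F)-err(G)=|D_F\setminus Z|-|D_F\cap Z|.$$

Step 6 minimizes the same difference counted on $R$ and divided by $\lambda$. By (E4) and $|X|\le17V$, this estimate is off by at most $44\eta V$. Since $F'$ is a candidate, the output has error at most

$$err(F')+88\eta V\ \le\ k+8\eta(k+|Z|)+130\eta V\ \le\ k+(8+260c_1)\eta k,$$

where the last step uses (E1). For large $c_0$, this is at most $(1+\epsilon)k$, and $7\cdot2^{-q}\le\delta$. So REPAIR is an $(\epsilon,\delta)$-algorithm. This includes the case $\epsilon=0$.

Even when the events fail, the output has error at most $|Z|+17V$. By (3) and Hölder's inequality, those outcomes add at most

$$17c_1k\,(7\cdot2^{-q})^{1-1/q}\le238\,c_1k\,2^{-q}\le\delta k$$

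to the expected error, again for large $c_0$. The expected error is thus at most $(1+\epsilon+\delta)k$.

### 3.3 Bounding the Probing Cost

**Steps 1 and 2.** These cost $O(\varphi(q))=O(T_1)$.

**Step 3.** If $k=0$, then $K=0$ by (3), and the step probes nothing. Suppose $k\ge1$, and let $\rho=\max\{1,K/k\}$. By (3), $\mathbf E[\rho]=O(1)$.

Testing a cell of size $u$ costs at most $\min\{u,64q\}+\min\{u,64\hat g\}$. The first parts sum to $O(T_1)$. The sum of the second parts has two bounds:

- It is $O(\varphi(\hat g))$, even if every cell is tested.
- It is $O(w\hat g\log(1+\min\{K,w\}))$, because each arm has $O(\log(1+\min\{K,w\}))$ cells of size in $(K/w,K]$.

We have $\hat g=O((1+\log\rho)g)$ and $\log(1+\min\{K,w\})\le(1+\log\rho)\log(1+\min\{k,w\})$. The smaller bound is therefore $O((1+\log\rho)^2T_3)=O(\rho T_3)$. Its expectation is $O(T_3)$.

**Step 5.** Condition on Steps 1–3. The expected size of $R\cap U$ is at most $\lambda V$. The final halo depends on $R$, but it is always a prefix set of size at most $34V$. Apply Lemma 2, with its parameter $\eta$ set to 1, to the variables $\mathbf 1_R(p)-\lambda$. This gives $|R\cap H(X)|\le68\lambda V+\Gamma$ with $\mathbf E[\Gamma]\le4w$.

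Finally, $\lambda V=\min\{V,(w+q)/\eta^2\}$, whose expectation is $O(T_2)$ by (3). Since $w\le T_1$, the first bullet of Theorem 1 follows.

### 3.4 Lower Bound

We use the point set of [12]. It has $w$ chains in the plane, placed in separate boxes along an anti-diagonal, so that points of different chains are incomparable. Each chain has $m=\lfloor n/w\rfloor$ or $m+1$ points, numbered from the bottom. A monotone classifier chooses a cut on each chain freely. Its excess is the sum of the non-negative excesses of these cuts.

Fix an $(\epsilon,\delta)$-algorithm. Let $Q$ be its largest expected cost over the labelings with minimum monotone error at most $k$. We prove $Q=\Omega(T_j)$ for each $j$.

**Traps.** Let $u=8^i\le m$. The *level-$i$ zone* of a chain consists of the positions in $(u/8,u]$. Different zones are disjoint. A *level-$i$ trap* is the following random labeling of the chain. All points outside the zone have label 1. If $i=0$, the single point of the zone has label 0. If $i\ge1$, a uniformly random set of $u/8$ zone points has label 1, and the other $3u/4$ have label 0.

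A trap has two properties.

- **(P1)** Mapping the whole chain to 1 has excess at least $u/2$, and has more than twice the chain's optimal error. Indeed, its error is $3u/4$, while the cut just above position $u$ has error $u/4$. For $i=0$, the errors are 1 and 0.
- **(P2)** Any fixed $t\le u/16$ points of the zone all have label 1 with probability at least $16^{-t}$. Indeed, the probability is $\prod_{j=0}^{t-1}\frac{u/8-j}{7u/8-j}\ge14^{-t}$.

**Lemma 6.** $Q=\Omega(T_1)$.

*Proof.* Run the algorithm on the input whose labels are all 1. It must output the all-1 classifier with probability at least $2/3$.

Fix a level-$i$ zone, and let $t=\lfloor\min\{8^i,\ell\}/16\rfloor$. Let $\pi$ be the probability that the algorithm outputs the all-1 classifier after at most $t$ probes in this zone.

Now place a trap in the zone, keeping the algorithm's random bits. By (P2), each such run is unchanged with probability at least $16^{-t}\ge\delta^{1/4}$. By (P1), an unchanged run fails. Hence $\pi\delta^{1/4}\le\delta$, and $\pi\le\delta^{3/4}<0.44$.

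On the all-1 input, the zone therefore receives at least $t+1\ge\min\{8^i,\ell\}/16$ probes with probability above $1/5$. Sum over all zones of all chains, and apply (1). □

The next bound adapts the biased-coin method of [3, 7]. For expected error, the $w/\epsilon^2$ part is due to Tao [13].

**Lemma 7.** $Q=\Omega(T_2)$.

*Proof.* Set $\gamma=c\sqrt{(w+\ell)/T_2}$ for a large constant $c$. If $\gamma>1/4$, then $T_2=O(\min\{n,w\ell\})=O(T_1)$, and Lemma 6 suffices. So assume $\gamma\le1/4$, which implies $k\ge w$.

Let $u=\lfloor k/w\rfloor$ and $N=wu\in[k/2,k]$. Then $\gamma\ge c\epsilon$ and $\gamma^2N\ge c^2(w+\ell)/2$.

For $s\in\{-1,1\}^w$, define a distribution $\mathcal D_s$ on labelings. Each of the lowest $u$ points of chain $j$ independently gets label 1 with probability $1/2+s_j\gamma$. All other points get label 1. Define $\mathcal D_0$ in the same way with probability $1/2$. All these labelings have minimum monotone error at most $N\le k$.

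Decode the algorithm's output as a vector $\hat s$. Set $\hat s_j=1$ if at least half of the lowest $u$ points of chain $j$ are mapped to 1, and $\hat s_j=-1$ otherwise. Let $A_s$ be the event that $\hat s$ and $s$ differ in fewer than $w/4$ coordinates.

Under $\mathcal D_s$, apply Lemma 2 to the centered labels, with $\lambda=1$ and $\eta=\gamma/8$. With probability at least $1-\delta/10$, we have $\Gamma=O((w+\ell)/\gamma)$. For large $c$, this gives $4\Gamma\le\gamma N/16$.

Suppose $\hat s_j\ne s_j$. Compare the output on chain $j$ with the cut that gives all $u$ random points their likelier label. Among those points, the two differ on an interval of length at least $u/2$. The interval is a difference of two prefixes, so the excess on the chain is at least

$$\gamma u-4(\gamma u/8+\Gamma_j)=\gamma u/2-4\Gamma_j.$$

If $A_s$ fails, the total excess is then at least $\gamma N/8-4\Gamma\ge\gamma N/16>\epsilon N$, and the algorithm fails. Hence $\alpha=\Pr_{\mathcal D_s}[A_s]\ge1-1.1\delta$ for every $s$.

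The average of $\Pr_{\mathcal D_0}[A_s]$ over all $s$ equals $\Pr[\mathrm{Bin}(w,1/2)<w/4]$. So we can fix an $s$ with $\beta=\Pr_{\mathcal D_0}[A_s]\le\min\{1/2,e^{-w/8}\}$.

Consider the distributions of the algorithm's execution under $\mathcal D_s$ and $\mathcal D_0$. By the chain rule, each probe adds $O(\gamma^2)$ to their Kullback–Leibler divergence, in either direction. The two divergences thus sum to $O(\gamma^2Q)$. By the data-processing inequality, the sum is at least

$$(\alpha-\beta)\Big(\ln\frac{\alpha}{1-\alpha}+\ln\frac{1-\beta}{\beta}\Big)\ge0.13\Big(\ln\frac{0.57}{\delta}+\max\Big\{0,\frac w8-\ln2\Big\}\Big)=\Omega(\ell+w).$$

Therefore $Q=\Omega((w+\ell)/\gamma^2)=\Omega(T_2)$. □

For the last term, we hide many traps at every level. The algorithm must find nearly all of them, and finding some does not reveal where the others are.

**Lemma 8.** $Q=\Omega(T_3)$.

*Proof.* Let $k'=\min\{k,w\}$ and $x=\min\{k',1/\epsilon\}$, so that $g=\log(2+x)$. If $x$ is bounded by a constant, then $T_3=O(T_1)$. We may therefore assume that $x$, and hence $k'$, exceeds a large constant.

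Use the levels $i$ with $8^i\le\min\{m,k'^{1/4}\}$. Define

$$t_i=\Big\lfloor\frac{\min\{8^i,g\}}{16}\Big\rfloor,\qquad\tau=\sum_i(t_i+1),\qquad p_i=\frac{k'(t_i+1)}{100\,w\,\tau\,8^i}.$$

Since $k'^{1/4}/g\ge k'^{1/8}$, estimate (1) gives $w\tau=\Omega(T_3)$. Suppose for contradiction that $Q\le w\tau/40$. Stop the algorithm, with an arbitrary monotone output, if it tries to make more than $w\tau/4$ probes.

Label the chains independently. A chain holds a level-$i$ trap with probability $p_i$. With the remaining probability, it is *clean*, meaning that all its labels are 1. Note that $\sum_ip_i8^i=k'/(100w)\le1/100$.

The expected number of 0-labels is at most $k'/100$. So with probability at least $0.98$, there are at most $k'/2$ of them. On any such input, at least $w/2$ chains are clean, and the stopped algorithm succeeds with probability at least $2/3-1/10$.

Call a chain *quiet* if no probe on it returns 0. Since $\epsilon\le1/x$, the following event has probability above $1/2$:

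$$\text{at least } w/2 \text{ chains are quiet, and the output has excess at most } k'/(2x).\tag{5}$$

Now condition on the algorithm's random bits and on any sequence of probe answers that leaves at least $w/2$ chains quiet. This fixes the output. The chains remain independent, because the conditioning only fixes the labels of certain points.

Call a level-$i$ zone *light* if it lies on a quiet chain and received at most $t_i$ probes. Every other level-$i$ zone on a quiet chain received at least $t_i+1$ probes. Hence

$$\sum_{\text{light zones}}(t_i+1)\ge w\tau/2-w\tau/4=w\tau/4.\tag{6}$$

By Bayes' rule, a quiet chain is clean with conditional probability at least $0.99$. By Bayes' rule and (P2), a light level-$i$ zone holds a trap with conditional probability at least $p_i16^{-t_i}\ge p_i2^{-g/4}$.

For a quiet chain $j$, let $\xi_j$ be the output's excess on that chain, truncated at $k'^{1/4}$. We claim that

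$$\mathbf E[\xi_j]\ge\sum_{\text{light zones of chain } j}p_i\,2^{-g/4}\cdot8^i/2.$$

If the output maps the whole chain to 1, this follows from (P1). Otherwise, $\xi_j\ge1$ whenever the chain is clean. Then $\mathbf E[\xi_j]\ge0.99$, which exceeds the right-hand side.

Summing over the quiet chains and using (6),

$$\mu=\mathbf E\Big[\sum_j\xi_j\Big]\ge\frac{k'}{800(2+x)^{1/4}}.$$

The variance of the sum is at most $k'^{1/4}\mu$. By Chebyshev's inequality, the sum is at most $\mu/2$ with probability at most $4k'^{1/4}/\mu=O(k'^{-1/2})<1/2$. Also, $\mu/2>k'/(2x)$ because $x$ is large. So event (5) has probability below $1/2$, a contradiction. □

Lemmas 6–8 complete the proof of Theorem 1.

**Remark.** For constant $\delta$, the lower bound holds even if the algorithm is promised that the minimum monotone error is at most $k$. Only Lemma 6 uses inputs outside the promise, and it can be replaced by the counting argument of [12]. There are at least $(m+1)^w$ noise-free labelings, all requiring different outputs. Stopped after $12Q$ probes, the algorithm succeeds on each with probability at least $7/12$. Hence $2^{12Q}\ge\frac7{12}(m+1)^w\ge(m+1)^{w/5}$.

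## 4 INPUTS WITH HEAVY NOISE

This section proves Theorem 2. Corollary 2 is derived in Appendix B. The definition of $r(\gamma)$ implies that every monotone $F$ satisfies

$$dist(F,F^*)\le r(\gamma)+exc(F)/\gamma.\tag{7}$$

Let $T(\gamma)=w\gamma^{-2}\log^3(n/\delta)$. We describe a *trial* with parameter $\gamma$ and cost $O(T(\gamma))$, and then search over $\gamma$. Within a trial, write $r=r(\gamma)$.

### 4.1 Sharpening the Pilot

Given a monotone $G$, let $\sigma(p)=1$ if $G$ labels $p$ correctly, and $\sigma(p)=-1$ otherwise. Write $\sigma(S)=\sum_{p\in S}\sigma(p)$. Then $err(F)-err(G)=\sigma(D_F)$.

A *sketch around $G$* probes $N=\lceil c\gamma^{-2}\log(n/\delta)\rceil$ independent uniform samples from each cell, for a large constant $c$. A sample $p$ from a cell of size $u$ gets weight $\sigma(p)u/N$. Let $\hat\sigma(S)$ be the total weight of the samples in $S$. A sketch costs $O(wN\log(2n))$ probes.

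By Hoeffding's inequality, $\hat\sigma$ is within $\gamma u/32$ of $\sigma$ on every prefix of every cell of size $u$, except with total probability $2n\exp(-N\gamma^2/2048)$. In that case, we call the sketch *accurate*, and

$$|\hat\sigma(S)-\sigma(S)|\le\gamma|S|/16\quad\text{for every prefix set } S.\tag{8}$$

The whole algorithm will build $O(\log^2(2n))$ sketches. So all are accurate with probability at least $1-\delta$, which we assume from now on.

The first half of a trial is the re-centering iteration of Ailon, Begleiter and Ezra [1]. Start from any monotone $G$, and repeat the following $\lceil\log n\rceil$ times. Build a sketch around $G$, and replace $G$ by a monotone $G'$ that minimizes $\hat\sigma(D_{G'})$.

By (8), the triangle inequality, and (7),

$$exc(G')\le\frac{\gamma}{16}\big(dist(G',G)+dist(F^*,G)\big)\le\frac{3\gamma r+exc(G')+2\,exc(G)}{16}.$$

In particular, $exc(G')\le(\gamma r+exc(G))/2$. The final $G$ therefore has $exc(G)\le\gamma r+1$.

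### 4.2 Making It Exact

Build one more sketch around $G$. As in REPAIR, maintain a closed set $X$, initially empty. Keep all of $H(X)$ probed. For a closed $X'\supseteq X$ and $E=X'\setminus X$, define

$$\tilde\sigma(E)=\sigma(E\cap H(X))+\hat\sigma(E\setminus H(X)).$$

Suppose that $E$ occupies positions $(a,b]$ of an arm. If $b\le2a$, the estimate is exact on that arm. Otherwise, by (8), it is off by at most $\gamma(b+2a)/16\le\gamma(b-a)/4$. Thus

$$|\tilde\sigma(E)-\sigma(E)|\le\gamma|E|/4.\tag{9}$$

As long as some closed $X'\supseteq X$ has $\tilde\sigma(X'\setminus X)<\gamma|X'\setminus X|/4$, pick one. Abandon the trial if $|X'|>12T(\gamma)$, and set $X=X'$ otherwise. When no such set remains, return the best monotone classifier that agrees with $G$ outside $X$. It can be identified because all labels in $X$ are known. The trial costs $O(T(\gamma))$ in total.

**Lemma 9.** *A trial that returns a classifier returns an optimal one. If $r(\gamma)\le T(\gamma)$, the trial is not abandoned.*

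*Proof.* Suppose that the loop ends normally. Taking $X'=X\cup D_{F^*}$ in (9) gives $\sigma(D_{F^*}\setminus X)\ge0$. Consider the classifier that equals $F^*$ on $X$ and $G$ elsewhere. It is monotone by Proposition 1, and its error is $k-\sigma(D_{F^*}\setminus X)\le k$. This proves the first claim.

Let $X'$ be any set picked by the loop. Summing (9) over the increments gives $\sigma(X')\le\gamma|X'|/2$. The monotone classifiers $G^0_{X'}$ and $G^1_{X'}$ differ exactly on $X'$, and their excesses sum to $2\,exc(G)+\sigma(X')$. Applying (7) to both,

$$|X'|\le2r+\frac{2\,exc(G)+\sigma(X')}{\gamma}\le4r+\frac2\gamma+\frac{|X'|}2.$$

So $|X'|\le8r+4/\gamma$. This is at most $12T(\gamma)$ if $r\le T(\gamma)$. □

**Searching over $\gamma$.** Run trials with $\gamma=1/2,1/4,\dots$ until one returns a classifier. If $T(\gamma)$ reaches $n$, probe all points instead and return an optimal classifier. The budgets $T(\gamma)$ grow geometrically, so the last one dominates the cost.

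Fix any $\gamma_0\in(0,1/2]$. Let $\gamma$ be the first value in the sequence with $\gamma\le\gamma_0$ and $T(\gamma)\ge r(\gamma_0)$. Since $r$ is non-decreasing, Lemma 9 shows that the search ends no later than $\gamma$. Moreover, $T(\gamma)\le4\max\{T(\gamma_0),r(\gamma_0)\}$. This proves Theorem 2.

## 5 CONCLUSIONS

An active monotone classifier need not be less accurate than one trained on all the labels. Lowering the ratio 2 of [12] to exactly 1, with constant success probability, takes $O(k+w\log^2(1+k))$ additional probes. Theorem 1 gives the optimal cost for this task, for every ratio in between, and for every failure probability up to $1/3$.

Two questions remain. The first is whether the same costs can be achieved in near-linear CPU time for fixed $d$. The second is how many logarithmic factors Theorem 2 really needs.

## A: PROOF OF LEMMA 2

For $|x|\le1$, we have $e^x\le1+x+x^2$. Each variable $\xi$ therefore satisfies $\mathbf E[e^{\pm\eta\xi}]\le e^{\eta^2\lambda}$. So, for either sign, $\exp(\eta(\pm S_{c,t}-\eta\lambda t))$ is a non-negative supermartingale in $t$ that starts at 1.

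By Ville's maximal inequality, such a process ever reaches a value $a>0$ with probability at most $1/a$. Hence $\Pr[\Gamma_c\ge x]\le2e^{-\eta x}$ for $x>0$. Since $\Gamma_c\ge0$, integration gives $\mathbf E[\Gamma_c]\le2/\eta$ and

$$\mathbf E[e^{\eta\Gamma_c/2}]\le1+\int_0^\infty\frac\eta2\,e^{\eta x/2}\cdot2e^{-\eta x}\,dx=3.$$

The $\Gamma_c$ are independent, so $\mathbf E[e^{\eta\Gamma/2}]\le3^W$. Markov's inequality finishes the proof. □

## B: PROOF OF COROLLARY 2

Let $F_0$ be the classifier whose labels were flipped. Apply Lemma 2 to the centered flip indicators along the arms of $F_0$, with $\lambda=1$ and $\eta=\gamma/4$. With probability at least $1-\delta$, we have $\Gamma=O((w+\ell)/\gamma)$. Every monotone $F$ satisfies

$$err(F)-err(F_0)\ge\tfrac32\gamma\cdot dist(F,F_0)-2\Gamma.$$

Taking $F=F^*$ shows that $dist(F^*,F_0)\le2\Gamma/\gamma$.

Now suppose that $exc(F)\le\gamma\cdot dist(F,F^*)$. Since $err(F)-err(F_0)\le exc(F)$, we get

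$$\tfrac32\gamma\cdot dist(F,F_0)-2\Gamma\le\gamma\cdot dist(F,F_0)+2\Gamma.$$

So $dist(F,F_0)\le8\Gamma/\gamma$. It follows that $r(\gamma)\le10\Gamma/\gamma=O((w+\ell)/\gamma^2)$, and Theorem 2 gives the claimed cost. □
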